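# Height-Sensitive Bounds for Convex Maximization over Co-monotone Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Li and Li showed that a convex function of fixed rank $r$ can be maximized over a co-monotone subset of $\mathbb R^n$ by examining $\mathcal O(n^{2r})$ candidate supports. We refine their theorem through a parameter $k\le n$ of the feasible set, its *height*. For every compact co-monotone set, $\mathcal O(n^{r-1}k^{Cr^2})$ supports suffice, where $C$ is an absolute constant. The exponent $r-1$ is optimal. For $r\ge3$ we also prove the bound $\mathcal O(\min\{n^{2r-3}k^3,\,n^{5r/3-2}k^r\})$, which gives back $\mathcal O(n^{2r})$ at $k=n$. The height is at most the sparsity for all binary co-monotone sets and all polymatroid base polytopes. For an arbitrary matroid of rank $s$ and $r\ge 3$, we improve Onn's bound $\mathcal O(n^{2r-2})$ to $\mathcal O(n^{5r/3-2}s^{(r-2)/3})$. Finally, we show that sparsity cannot replace height for general co-monotone sets.

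## 1 Introduction

We consider the problem

$$\max\{f(Ax):x\in\mathcal X\},\tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ is nonempty and compact, $A\in\mathbb R^{r\times n}$, and $f:\mathbb R^r\to\mathbb R$ is convex. The rank $r\ge2$ is fixed.

Han, Li and Li [11] proved that (1) is polynomially solvable when $\mathcal X$ is *co-monotone* and the problem is tractable on each fixed support. Their algorithm visits all $\mathcal O(n^{2r-2})$ orderings of the cost vectors $A^\top c$, $c\in\mathbb R^r$, and produces $\mathcal O(n^2)$ supports from each. We show that most of these orderings can often be skipped.

### 1.1 A finer parameter for problem (1)

For a permutation $\pi$ of $[n]$, let $\mathcal Z(\pi)=\{v:v_{\pi(1)}\ge\dots\ge v_{\pi(n)}\}$. Following [11], $\mathcal X$ is *co-monotone* under a map $\mathcal M$ on permutations if, for all $\pi$ and $v\in\mathcal Z(\pi)$, some maximizer of $v^\top x$ over $\mathcal X$ lies in $\mathcal Z(\mathcal M(\pi))$. We keep the oracles of [11].

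**Assumption 1.** *Given $S\subseteq[n]$, one can in time $\mathsf T_1$ solve $\max\{f(Ax):x\in\mathcal X,\ \operatorname{supp}(x)=S\}$ or certify that it has no optimal solution. The map $\mathcal M$ can be evaluated in time $\mathsf T_2$.*

The greedy algorithm for a matroid ignores every element spanned by heavier ones. The *height* of $\mathcal X$, defined in Section 2, measures how far a rule of this kind applies to an arbitrary feasible set. It is at most $n$ in general, and at most the rank for a matroid.

### 1.2 Literature review

**Matroids and co-monotone sets.** Onn [15] obtained $\mathcal O(n^{2r-2})$ candidates for matroids, and Onn and Rothblum [16] extended his method to polytopes with few edge directions. The recent multi-parametric bounds of Hausbrandt and Ruzika [12] for matroids, and of Michini and Wang [14] for matroids and polymatroids, have the same order. For $r=2$, the tight bound for matroids of rank $s\le n/2$ is $\Theta(ns^{1/3})$, by Dey [6] and Eppstein [8]. Besides the general bound $\mathcal O(n^{2r})$, the arXiv version of [11] proves $\mathcal O(n^{r+1})$ when $\mathcal M$ is the identity.

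**Arrangements.** Clarkson and Shor [5] bounded the number of vertices that violate few halfspaces of an arrangement. For uniform matroids, such level bounds are sharper than ours. We must handle vertices that violate many halfspaces and whose violated set is small only in rank.

Our proofs borrow several ideas. Counting vertices as local minima in flats comes from Clarkson [4] and Seidel [17]. Lemma 3 is a quantitative instance of the semi-algebraic Ramsey phenomenon of Alon et al. [2], and we prove it with the containers of Braverman et al. [3]. Lemma 4 is in the tradition of charging schemes for envelopes and their overlays [18, 1]. Lemma 6 localizes the distinction between short and long exchanges that goes back to Gusfield [10].

### 1.3 Contributions and outline

(i) Section 2 defines the height and bounds it for three families of sets.

(ii) Section 3 proves the main result, Theorem 2. It lowers the power of $n$ in the number of supports from $2r$ to $r-1$, at the price of a polynomial in the height.

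(iii) Section 4 gives a better dependence on the rank for matroids. It lowers the coefficient $2$ of $r$ in Onn's exponent for every matroid of rank at most $n^{1-\varepsilon}$.

(iv) Section 5 shows that the exponent $r-1$ is optimal, and that a co-monotone set of sparsity $\mathcal O(\log n)$ can require $n^{2r-2-o(1)}$ supports.

When the height is linear in $n$, our bounds keep the leading term $2r$ in the exponent.

**Table 1.** Number of candidate supports for problem (1)

| | Co-monotone set of height $k$ | Matroid of rank $s$ |
|---|---|---|
| Earlier work | $\mathcal O(n^{2r})$ | $\mathcal O(n^{2r-2})$ |
| This paper, $r\ge2$ | $\mathcal O(n^{r-1}k^{Cr^2})$ | $\mathcal O(n^{r-1}s^{Cr^2})$ |
| This paper, $r\ge3$ | $\mathcal O(\min\{n^{2r-3}k^3,\ n^{5r/3-2}k^r\})$ | $\mathcal O(n^{5r/3-2}s^{(r-2)/3})$ |

### 1.4 Notations and definitions

We put $p=r-1$. The columns of $A$ are $a_1,\dots,a_n$, the unit vectors are $e_i$, and $e$ is the all-ones vector. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ depend only on $r$. Running times count arithmetic operations.

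A set is *$s$-sparse* if each of its points has at most $s$ nonzero entries. A list of supports is *complete* for $(\mathcal X,A)$ if, for every convex $f$, it contains the support of an optimal solution of (1).

## 2 The height of a co-monotone set

A *closure operator* on a finite set is an extensive, monotone and idempotent map $\operatorname{cl}$ on its subsets. Its *height* is the largest number of strict inclusions in a chain of closed sets.

A *ladder* is a sequence $i_1,\dots,i_L$ such that, for each $b$, some set $U_b\supseteq\{i_1,\dots,i_{b-1}\}$ satisfies $i_b\notin\operatorname{cl}(U_b)$. The closures of the initial segments of a ladder increase strictly. Hence **the length of a ladder is at most the height**.

**Definition 1.** Let $\operatorname{cl}^+$ and $\operatorname{cl}^-$ be closure operators on $[n]$ of heights $k^+$ and $k^-$. For $v\in\mathbb R^n$, an index $i$ is

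- *top-live* if $i\notin\operatorname{cl}^+\{j:v_j>v_i\}$;
- *bottom-live* if $i\notin\operatorname{cl}^-\{j:v_j<v_i\}$;
- *live* if it is top-live or bottom-live.

The pair is a *screen* for $\mathcal X$ if, for every $v$ with distinct entries, every maximizer of $v^\top x$ over $\mathcal X$ is supported on live indices. The height of the pair is $k^++k^-$. The *height of $\mathcal X$* is the least height of a screen.

The constant operator $U\mapsto[n]$ has height $0$. Together with the identity operator it forms a screen of height $n$ for every set. We write $\mathsf T_3$ for the time needed to evaluate the operators of a given screen.

**Proposition 1.** *The following hold.*

*(i) An $s$-sparse co-monotone set $\mathcal X\subseteq\{0,1\}^n$ has a screen of height at most $s$ with $\mathsf T_3=\mathcal O(n\mathsf T_2+n^2)$.*

*(ii) A polymatroid base polytope whose extreme points are $s$-sparse is co-monotone and has height at most $s$.*

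*(iii) An $s$-sparse permutation-invariant set has height at most $2s$.*

*Proof.* In (i) and (ii), $\operatorname{cl}^-$ is the constant operator.

(i) We may assume that some point of $\mathcal X$ has exactly $s$ ones. Let $\mathcal B$ be the family of supports of these points. The binary vectors in $\mathcal Z(\mathcal M(\pi))$ are the indicators of the prefixes of $\mathcal M(\pi)$. Let $B_\pi$ be the prefix of length $s$.

If $v\in\mathcal Z(\pi)$, then $v+\mu e\in\mathcal Z(\pi)$, and for large $\mu$ all its maximizers have $s$ ones. Thus $B_\pi\in\mathcal B$, and $B_\pi$ maximizes every $v\in\mathcal Z(\pi)$ over $\mathcal B$. By Gale's characterization [9], a family of $s$-sets with such a member for every $\pi$ is the family of bases of a matroid. Moreover, $B_\pi$ is its greedy basis. Let $\operatorname{cl}^+$ be the closure of this matroid, which has height $s$.

For $v$ in the interior of $\mathcal Z(\pi)$, the top-live indices form $B_\pi$. Any maximizer $x$ of $v$ is the unique maximizer of $v+\varepsilon(2x-e)$, which lies in $\mathcal Z(\pi)$ for small $\varepsilon>0$. Hence $x\in\mathcal Z(\mathcal M(\pi))$, and so $\operatorname{supp}(x)\subseteq B_\pi$.

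Finally, the rank of $U$ is $|B_\pi\cap U|$ for any $\pi$ that lists $U$ first. So $n+1$ calls to $\mathcal M$ determine a closure.

(ii) Let $g$ be the monotone submodular function defining the polymatroid, with $g(\emptyset)=0$. For $v$ with distinct entries, the unique maximizer is the greedy point [7]. Its $i$th entry is $g(U+i)-g(U)$, where $U=\{j:v_j>v_i\}$. This gives co-monotonicity, and shows that $\operatorname{cl}^+(U)=\{i:g(U+i)=g(U)\}$ defines a screen.

The function $g$ increases strictly along a chain of closed sets. If a chain has $L$ strict inclusions, an ordering that has its members as prefixes gives a greedy point with at least $L$ nonzero entries. Thus $L\le s$.

(iii) Let both operators map $U$ to itself if $|U|<s$, and to $[n]$ otherwise. If $x$ is a maximizer and $v_j>v_i$, then $x_j\ge x_i$, since otherwise a swap improves $x$. So $x_i>0$ implies that fewer than $s$ indices lie above $i$. The case $x_i<0$ is symmetric. □

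## 3 Polynomial-time solvability with fewer supports

Fix a screen of height at most $k$, where $k\ge1$. The argument has three steps.

**Step 1.** We replace each ordering by a short *record*, which suffices to generate the supports.

**Step 2.** We charge the records to *live vertices* of an arrangement.

**Step 3.** We count the live vertices in two ways.

### 3.1 From supports to live vertices

Liveness is constant on the interior of $\mathcal Z(\pi)$. Let $g_1^+,g_2^+,\dots$ be the top-live indices in the order of $\pi$. Let $g_1^-,g_2^-,\dots$ be the bottom-live indices in the reverse order, and let $G$ be the set of all live indices. The *record* of $\pi$ consists of the two sequences and the order that $\pi$ induces on $G$. Note that $|G|\le k$.

Put $F_t^\pm=\operatorname{cl}^\pm\{g_1^\pm,\dots,g_t^\pm\}$. A prefix of $\pi$ has the same $\operatorname{cl}^+$-closure as its top-live members. So $g_t^+$ is the first index outside $F_{t-1}^+$, and the sequence ends when $F_t^+=[n]$. The same holds from the bottom. Therefore a permutation has a given record if and only if

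(a) each $g_t^+$ precedes all other indices outside $F_{t-1}^+$;

(b) each $g_t^-$ follows all other indices outside $F_{t-1}^-$;

(c) $G$ is ordered as prescribed.

Let $\pi_c$ sort $A^\top c$, with ties broken in favor of the smaller index. Call $c$ *regular* if $c_r\ne0$ and $c^\top a_i\ne c^\top a_j$ whenever $a_i\ne a_j$. Let $K$ be the number of distinct records of the permutations $\pi_c$ with $c$ regular.

**Lemma 1.** *If $\mathcal X$ is co-monotone, a complete list of $\mathcal O(k^2K)$ supports can be computed in time $\mathcal O(K(\mathsf T_2+k\mathsf T_3+k^2n^2))$.*

*Proof.* Choose one permutation $\pi$ for each of the $K$ records. Let $\mathcal Y$ be the union of the corresponding compact sets

$$\{x\in\mathcal X\cap\mathcal Z(\mathcal M(\pi)):\operatorname{supp}(x)\subseteq G\}.$$

The zeros of a sorted vector are consecutive. So every support in such a set arises from $G$ by deleting a possibly empty interval of the order that $\mathcal M(\pi)$ induces on $G$. We list all these $\mathcal O(k^2K)$ supports.

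We claim that $\mathcal Y$ contains a maximizer of $c^\top Ax$ over $\mathcal X$ for every $c$. The set of $v$ for which $\mathcal Y$ contains a maximizer is closed, and regular vectors are dense. It therefore suffices to treat $v$ in the interior of $\mathcal Z(\pi_c)$ with $c$ regular.

Let $\pi$ be the chosen permutation with the same record as $\pi_c$. There is $u$ in the interior of $\mathcal Z(\pi)$ that agrees with $v$ on $G$. Take a maximizer $x\in\mathcal Z(\mathcal M(\pi))$ of $u$ and a maximizer $x'$ of $v$. Both are supported on $G$, so

$$v^\top x=u^\top x\ge u^\top x'=v^\top x'.$$

Since $x\in\mathcal Y$, the claim follows.

Now let $\hat x$ solve (1), and let $c$ be a subgradient of $f$ at $A\hat x$. As in [11], every maximizer $x$ of $c^\top Ax$ satisfies $f(Ax)\ge f(A\hat x)$. So the list is complete.

To enumerate the records, grow a search tree. It chooses $g_1^+,g_2^+,\dots$, then $g_1^-,g_2^-,\dots$, and then the order of $G$ one index at a time. Its depth is at most $2k$, and each choice adds at most $n$ of the relations (a)–(c). A relation is a strict linear inequality in $c$, or is decided by the indices when the two columns are equal.

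We keep a node if its system is feasible, which can be tested in time $\mathcal O(kn)$ [13]. The feasible set is open, so it contains a regular vector. Hence the leaves are exactly the $K$ records, and any feasible $c$ at a leaf gives a permutation $\pi_c$ with that record. There are $\mathcal O(kK)$ nodes. Each needs at most one closure evaluation and at most $n$ feasibility tests. □

Call affine functions $w_1,\dots,w_n$ on $\mathbb R^p$ *generic* if their coefficients are algebraically independent. The *classes* at $y\in\mathbb R^p$ are the level sets of $i\mapsto w_i(y)$. A class is *nontrivial* if it has at least two elements. The *excess* of a partition of $[n]$ is $\sum_T(|T|-1)$, summed over its blocks.

For a partition of excess $j$, the points at which $w$ is constant on every block form an affine subspace of codimension $j$ if $j\le p$. There are no such points if $j>p$. Indeed, the $j$ differences along a spanning forest have algebraically independent coefficients.

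A *vertex* is a point whose classes have excess $p$. It is *live* if every member of a nontrivial class is live for $w(y)$. Let $V(n,k)$ be the largest number of live vertices, over all generic systems of $n$ functions and all pairs of closure operators of height at most $k$.

**Lemma 2.** $K=\mathcal O(V(n+r,k+r))$.

*Proof.* After scaling, at least half of the records come from regular vectors $c=(y,\sigma)$ with the same $\sigma\in\{1,-1\}$. Choose one witness $y$ for each, and put $w_i(y)=a_i^\top(y,\sigma)-i\varepsilon$. For small $\varepsilon>0$, the values at each witness are strictly sorted by $\pi_c$. This remains true after a small perturbation that makes the system generic.

Add a set $D$ of $r$ further generic functions that create no tie at a witness. Extend the operators by

$$U\mapsto\operatorname{cl}^+(U\setminus D)\cup U\qquad\text{and}\qquad U\mapsto\operatorname{cl}^-(U\setminus D)\cup D.$$

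The height grows by $r$. The new indices are always top-live, and the witnesses still have distinct records.

For each of these records, (a)–(c) define a nonempty open polyhedron $P$. Its closure contains no line, because the order of $D$ imposes $p$ inequalities with independent normals. Let $y$ be an extreme point of the closure. The inequalities tight at $y$ have rank $p$. Hence $y$ is a vertex, and its classes are the components of the graph of tight pairs.

At $y$, every index strictly above $g_t^+$ lies in the closed set $F_{t-1}^+$. So $g_t^+$ is top-live, and so is every index outside $F_{t-1}^+$ that is tied with it. The same holds from the bottom. Both indices of every tight pair are therefore live, and $y$ is a live vertex.

Finally, $P$ contains points arbitrarily close to $y$ at which all values are distinct. Their orderings refine the weak order at $y$, which has at most $(2p)!$ refinements. So each vertex is charged by at most $(2p)!$ records. □

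### 3.2 The optimal power of $n$

We use the following result.

**Theorem 1 (Container lemma [3, Theorem 2.6]).** *There is an absolute constant $C_1$ with the following property. For every finite $U\subseteq\mathbb R^d$ and $0<\varepsilon\le1/2$, there is a family of at most $(d/\varepsilon)^{C_1d}$ subsets of $U$ such that, for every halfspace $H$, some member $W$ satisfies $H\cap U\subseteq W$ and $|W\setminus H|\le\varepsilon|U|$.*

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $z_1,\dots,z_M\in\mathbb R^d$, and let $h_{a,t}$ be affine functions for $a\in[M]$ and $t\in[d]$. Suppose that for all $a<b$ some $t$ satisfies $h_{a,t}(z_b)>0$. Then there are $t\in[d]$ and $I\subseteq[M]$ such that $M\le|I|^{C_0d^2}$ and $h_{a,t}(z_b)>0$ for all $a<b$ in $I$.*

*Proof.* Subtracting small distinct positive constants makes the functions distinct and does not change which values $h_{a,t}(z_b)$ are positive.

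For nonempty $S\subseteq[M]$, let $\omega_t(S)$ be the largest size of a set $I\subseteq S$ with $h_{a,t}(z_b)>0$ for all $a<b$ in $I$. Put $\Phi(S)=\prod_t\omega_t(S)$. We prove by induction that $\Phi(S)\ge|S|^{1/\gamma}$, where $\gamma=2C_2d$ and $C_2\ge3$ is an absolute constant. The case $|S|=1$ is clear.

Otherwise split $S$ into an initial part $S'$ and a final part $S''$, each of size at least $|S|/3$. Regard $U=\{h_{a,t}:a\in S',\ t\in[d]\}$ as a subset of $\mathbb R^{d+1}$. Each $b\in S''$ defines the halfspace $\{h:h(z_b)\le0\}$. Apply Theorem 1 with $\varepsilon=1/(2d)$. If $C_2$ is large enough, one container $W$ serves all $b$ in a set $S_2\subseteq S''$ with

$$|S_2|\ge(6d)^{-C_2d}|S|.$$

Every function in $U\setminus W$ is positive at all $z_b$ with $b\in S_2$.

Fix one $b\in S_2$. At least $|S'|$ functions of $U$ are positive at $z_b$, and at most $\varepsilon|U|=|S'|/2$ of them lie in $W$. So for some $t$, the set $S_1=\{a\in S':h_{a,t}\notin W\}$ has size at least $|S|/(6d)$.

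For this $t$ we have $\omega_t(S)\ge\omega_t(S_1)+\omega_t(S_2)$. All other factors of $\Phi$ are monotone in $S$, so

$$\Phi(S)\ge\Phi(S_1)+\Phi(S_2)\ge|S|^{1/\gamma}\left((6d)^{-1/\gamma}+(6d)^{-1/2}\right).$$

The bracket is at least $1-\ln(6d)/\gamma+(6d)^{-1/2}\ge1$, because $\gamma\ge6d$ and $\ln(6d)\le\sqrt{6d}$. This completes the induction. Taking $S=[M]$ gives $M\le(\max_t\omega_t([M]))^{\gamma d}$. □

**Proposition 2.** $V(n,k)=\mathcal O(n^pk^{4C_0p^2})$.

*Proof.* Fix $m\le p$, and consider the live vertices $y$ with exactly $m$ nontrivial classes $T_1,\dots,T_m$. Let $\lambda_1>\dots>\lambda_m$ be the values on these classes. Lift $y$ to $z=(y,\lambda)\in\mathbb R^d$, where $d=p+m=\sum_t|T_t|\le2p$.

Let $\mathcal H$ consist of the $2mn$ affine functions $\sigma(w_j(y)-\lambda_t)$, with $j\in[n]$, $t\in[m]$ and $\sigma\in\{+,-\}$. Define a closure operator $\operatorname{cl}$ on $\mathcal H$ by applying $\operatorname{cl}^\sigma$ separately for each pair $(t,\sigma)$. Its height is at most $mk$.

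For each $t$ and each $j\in T_t$, choose $\sigma=+$ if $j$ is top-live, and $\sigma=-$ otherwise. This gives a set $D(z)\subseteq\mathcal H$ of $d$ functions whose only common zero is $z$. By liveness,

$$D(z)\cap\operatorname{cl}\{h\in\mathcal H:h(z)>0\}=\emptyset.\tag{2}$$

Take a linear function $\ell$ with distinct values at the lifted points. For each $z$, write

$$\ell-\ell(z)=\sum_{h\in D(z)}\mu_hh.$$

Either at most $d/2$ coefficients are positive, or at most $d/2$ are negative. Replacing $\ell$ by $-\ell$ exchanges the two cases, so it suffices to count the points of the first kind. Group them by $J=\{h\in D(z):\mu_h>0\}$. Since $|J|\le p$, there are $\mathcal O(n^p)$ groups.

Order one group $z_1,\dots,z_M$ by decreasing $\ell$. The functions in $J$ vanish on the whole group. For $a<b$, the expansion at $z_a$ gives

$$0>\ell(z_b)-\ell(z_a)=\sum_{h\in D(z_a)\setminus J}\mu_hh(z_b).$$

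All coefficients in this sum are nonpositive. Thus some $h\in D(z_a)$ is positive at $z_b$.

Lemma 3 gives a set $I$ with $M\le|I|^{C_0d^2}$ and functions $h_a\in D(z_a)$ such that $h_a(z_b)>0$ for all $a<b$ in $I$. By (2), the sequence $(h_a)_{a\in I}$ is a ladder. Hence $|I|\le mk$ and $M\le(mk)^{C_0d^2}$. □

### 3.3 A charging argument for larger heights

In this subsection $p\ge2$. A *tie line* is the line defined by a partition of excess $p-1$. Any two blocks of that partition meet at exactly one point of the line. This point is a vertex, and no other two blocks meet there.

Suppose that certain pairs $(U,\{i,j\})$ are declared *good*. A class is good if it has two elements and forms a good pair with the set $U$ of indices strictly above it. A *good event* on a tie line is a vertex at which two singleton blocks meet and form a good class.

**Lemma 4.** *Let $n^{-1/3}\le\eta\le1$ and $\beta\ge1/n$. Suppose that*

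*(i) every tie line has $\mathcal O(\beta n^2)$ good events;*

*(ii) every open interval of a tie line that contains $X$ vertices has $\mathcal O(\eta X+\eta^2n)$ good events.*

*Then there are $\mathcal O(\beta\eta^{p-2}n^{2p})$ vertices at which all two-element classes are good.*

*Proof.* Let $N(m,q)$ count the vertices with at most $q$ nontrivial classes, at least $m$ of which are good. A partition of excess $j$ with at most $q$ nontrivial blocks has at most $j+q$ indices in those blocks. So there are $\mathcal O(n^{j+q})$ such partitions, and $N(0,q)=\mathcal O(n^{p+q})$. We claim that

$$N(m,q)=\mathcal O(\beta\eta^{m-2}n^{p+q})\qquad(1\le m\le q\le p).\tag{3}$$

Splitting a good class into singletons exhibits the vertex as a good event on a tie line with at most $q-1$ nontrivial blocks. There are $\mathcal O(n^{p+q-2})$ such lines. By (i), $N(2,q)\le N(1,q)=\mathcal O(\beta n^{p+q})$. This proves (3) for $m\le2$.

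Let $m\ge3$. Consider a tie line with at most $q-1$ nontrivial blocks, and mark $m-1$ of its two-element blocks. Cut the line wherever a marked block meets another block. There is at least one cut, so each resulting open interval has an endpoint.

On each interval, the set of indices above each marked block is constant. Call the interval *relevant* if all marked blocks are good on it. Every vertex counted by $N(m,q)$ is a good event in a relevant interval, for some line and some marking. We now account for the two terms in (ii).

- A vertex inside a relevant interval is counted by $N(m-1,q)$.
- At an endpoint of a relevant interval, either one or two marked blocks take part in the meeting, and the other marked blocks stay good. In the first case the endpoint is counted by $N(m-2,q-1)$. In the second it is counted by $N(m-3,q-2)$.

A vertex lies on $\mathcal O(1)$ tie lines, and each line has $\mathcal O(1)$ markings. Summing (ii) over all relevant intervals gives

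$$N(m,q)=\mathcal O\Big(\eta N(m-1,q)+\eta^2n\big(N(m-2,q-1)+N(m-3,q-2)\big)\Big).$$

By induction, the first two terms satisfy (3). For $m\ge4$, the third term is $\mathcal O(\beta\eta^{m-3}n^{p+q-1})$, which suffices because $\eta n\ge1$. For $m=3$, it is $\mathcal O(\eta^2n^{p+q-1})$, which suffices because $\eta/n\le\beta$. This proves (3).

A vertex with exactly $m$ two-element classes has at most $(p+m)/2$ nontrivial classes. For $m\ge1$, (3) bounds the number of those in question by $\mathcal O(\beta\eta^{m-2}n^{(3p+m)/2})$. Since $\eta\sqrt n\ge1$, this is largest at $m=p$. For $m=0$ the count is $\mathcal O(n^{3p/2})$, which suffices because $\beta\eta^{p-2}\ge n^{-(p+1)/3}\ge n^{-p/2}$. □

**Remark 1.** To check (i) and (ii), we may work with affine functions of one variable whose crossings occur at distinct times. Given an interval with $X$ vertices, take a compact subinterval that contains them in its interior. Restrict the functions to it and add small generic constants. This produces $\mathcal O(X)$ crossings at distinct times. Every good event survives as a crossing with the same set of indices above it.

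**Lemma 5.** *Consider $n$ affine functions on an interval, with $X$ crossings at distinct times. The number of crossings at which both indices are live is at most $\min\{kn,\ k^2+\sqrt{2k^3X}\}$.*

*Proof.* Fix $i$. The indices that overtake $i$ and are top-live at that moment form a ladder in time order. The indices that are overtaken by $i$ and are top-live at that moment form a ladder in reverse time order. The symmetric statements hold from the bottom. So $i$ takes part in at most $2k^++2k^-\le2k$ of the crossings in question.

Let $E$ be the set of indices that take part in such a crossing. The number of these crossings is at most $k|E|\le kn$.

Consider pairwise noncrossing members of $E$. Their order is fixed on the interval. Those that are top-live at some time form a ladder from the top, and those that are bottom-live at some time form a ladder from the bottom. So the crossing graph on $E$ has independence number at most $k$. Turán's theorem gives $X\ge|E|(|E|-k)/(2k)$, and hence $|E|\le k+\sqrt{2kX}$. □

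**Proposition 3.** *For $r\ge3$, $V(n,k)=\mathcal O(\min\{n^{2r-3}k,\ n^{5r/3-2}k^{r-2}\})$.*

*Proof.* Declare a two-element class good if both its members are live. This depends only on the class and the set above it. Take $\beta=k/n$ and $\eta=\min\{1,kn^{-1/3}\}$.

Condition (i) of Lemma 4 follows from Remark 1 and Lemma 5. Condition (ii) is trivial if $\eta=1$. Otherwise $k^3=\eta^3n$, so $k^2\le\eta^2n$ and $\sqrt{2k^3X}\le\eta X+\eta^2n$, and (ii) follows in the same way. Lemma 4 gives $V(n,k)=\mathcal O(k\,\eta^{r-3}n^{2r-3})$. □

### 3.4 The main result

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every compact co-monotone set $\mathcal X$ with a screen of height at most $k$, where $k\ge1$, and every $A\in\mathbb R^{r\times n}$. Put*

$$L=\begin{cases}n\,k^{4C}&\text{if }r=2,\\ \min\{n^{r-1}k^{Cr^2},\ n^{5r/3-2}k^r,\ n^{2r-3}k^3\}&\text{if }r\ge3.\end{cases}$$

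*(i) There is a complete list of $\mathcal O(L)$ candidate supports.*

*(ii) Under Assumption 1, problem (1) can be solved in time $\mathcal O(L(\mathsf T_1+\mathsf T_2+\mathsf T_3+n^2))$.*

*Proof.* Lemma 2 and Propositions 2 and 3 give $k^2K=\mathcal O(L)$. Compute the list of Lemma 1, call the fixed-support oracle on each member, and return the best solution found. □

We make two remarks about Theorem 2.

- With the trivial screen of height $n$, part (i) is the $\mathcal O(n^{2r})$ bound of [11] for compact sets. It is asymptotically smaller whenever $k=o(n)$, and it is $n^{r-1+o(1)}$ whenever $k=n^{o(1)}$.
- Part (ii) needs access to a screen. For binary sets, Proposition 1(i) builds one from $\mathcal M$, so no oracle beyond those of [11] is required.

**Corollary 1.** *Let $\mathcal X\subseteq\{0,1\}^n$ be co-monotone and $s$-sparse, with $s\ge1$. Then $\mathcal O(n^{r-1}s^{Cr^2})$ candidate supports suffice. Under Assumption 1, problem (1) can be solved in time $\mathcal O(n^{r-1}s^{Cr^2}(\mathsf T_1+n\mathsf T_2+n^2))$.*

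## 4 Improved complexity for matroids

For a matroid, a crossing of two basis elements does not change the solution. We therefore declare $(U,\{i,j\})$ good only if

$$\operatorname{rk}(U+i)=\operatorname{rk}(U+j)=\operatorname{rk}(U+i+j)=\operatorname{rk}(U)+1.\tag{4}$$

When $j$ overtakes $i$ with $U$ above them, the greedy basis changes exactly if (4) holds. In that case $j$ replaces $i$.

**Lemma 6.** *Let the weights of a matroid of rank $s$ be affine functions on a compact interval, with $X$ crossings at distinct interior times and no ties at the ends. For every $\eta>0$, the greedy basis changes at most $4\eta X+s/\eta$ times.*

*Proof.* Number the elements by nondecreasing slope. Write $i\prec j$ if $j$ starts below $i$ and ends above it. This is a partial order with $X$ comparable pairs, and $i\prec j$ implies $i<j$. Let $d_i$ be the number of elements comparable with $i$. For $i\prec j$, put

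$$\operatorname{out}(i,j)=|\{j'\le j:i\prec j'\}|,\qquad\operatorname{in}(i,j)=|\{i'\ge i:i'\prec j\}|.$$

Call the pair *short* if $\operatorname{out}(i,j)\le\eta d_i$ or $\operatorname{in}(i,j)\le\eta d_j$. For fixed $i$, the values $\operatorname{out}(i,j)$ are distinct positive integers. The same holds for $\operatorname{in}(i,j)$ with $j$ fixed. So at most $2\eta\sum_id_i=4\eta X$ pairs are short. Each pair causes at most one change of basis.

Place a token on each element of the initial basis, and move it whenever its element is replaced. A token follows a chain $i_0\prec\dots\prec i_m$. Put

$$\ell_b=\min\{\operatorname{out}(i_b,i_{b+1}),\operatorname{in}(i_b,i_{b+1})\},\qquad\Lambda=\sum_{b<m}\ell_b.$$

Fix $a$. For $b\ge a$, the elements counted by $\operatorname{out}(i_b,i_{b+1})$ lie in $(i_b,i_{b+1}]$ and are $\succ i_a$. For $b<a$, those counted by $\operatorname{in}(i_b,i_{b+1})$ lie in $[i_b,i_{b+1})$ and are $\prec i_a$. These ranges are disjoint, so $d_{i_a}\ge\Lambda$.

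A move that is not short therefore has $\ell_b>\eta\Lambda$. Each of the $s$ tokens makes at most $1/\eta$ such moves. □

**Theorem 3.** *Let $r\ge3$, and let $\mathcal X$ encode the bases of a matroid of rank $s\ge1$.*

*(i) The polytope $\operatorname{conv}(A\mathcal X)$ has $\mathcal O(n^{5r/3-2}s^{(r-2)/3})$ extreme points, so there is a complete list of this size.*

*(ii) Such a list can be computed with $\mathcal O(n^4)$ operations and independence tests per member.*

*Proof.* (i) One basis for each extreme point gives a complete list. Each extreme point is the image of the greedy basis of $\pi_c$ for some regular $c$. As in Lemma 2, at least half of these bases remain uniquely optimal somewhere for a generic system on $\mathbb R^p$. Add $p$ direct summands, each consisting of two parallel elements with generic weights.

A basis $B$ is optimal at $y$ if and only if $w_i(y)\ge w_j(y)$ for all exchanges that turn $B$ into a basis $B-i+j$. For each basis under consideration, this polyhedron is full-dimensional. Because of the added pairs, it contains no line.

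Let $y$ be one of its extreme points. As in Lemma 2, $y$ is a vertex, its classes are the components of the graph of tight pairs, and it is charged by $\mathcal O(1)$ bases.

Let $\{i,j\}$ be a two-element class at $y$, with $U$ above it. This class is a tight pair, so $B$ and $B-i+j$ are both optimal. An optimal basis meets each upper level set in a basis of that set. Applying this to $U$ and to $U+i+j$ gives (4). Thus all two-element classes at $y$ are good.

It remains to apply Lemma 4. The added pairs change $n$ and $s$ by constants, and we keep the same letters for the enlarged matroid. Take $\beta=s^{1/3}/n$ and $\eta=(s/n)^{1/3}$. With affine weights in one parameter, the greedy basis changes $\mathcal O(ns^{1/3})$ times [6, 8]. By Remark 1, this gives condition (i). Since $s/\eta=\eta^2n$, Lemma 6 gives condition (ii). The resulting bound is

$$\mathcal O(\beta\eta^{r-3}n^{2r-2})=\mathcal O(n^{5r/3-2}s^{(r-2)/3}).$$

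(ii) We traverse the graph of the polytope, starting from the image of the basis that is greedy for the lexicographic order of the columns. At an extreme point with basis $B$, the tangent cone is generated by the at most $n^2$ vectors $a_j-a_i$ of the feasible exchanges.

For each nonzero generator $u$, solve a linear program for a vector $c$ that is orthogonal to $u$ and negative on all generators outside $\mathbb Ru$. This takes time $\mathcal O(n^2)$ [13]. Such a $c$ exists exactly when $u$ spans an edge. In that case, the greedy algorithm with the lexicographic weights $(c^\top a_i,u^\top a_i)$ returns a basis for the other end of the edge. □

By matroid duality, $s$ may be replaced by $n-s$ when $s<n$.

## 5 Limits of the improvement

**Proposition 4.** *Let $n=pm$ with $m\ge2$. There is a matrix $A\in\mathbb R^{r\times n}$ for which the following hold.*

*(i) For some matroid of rank $r-1$, every complete list has at least $(n/p)^{r-1}$ members.*

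*(ii) For some finite $\mathcal O(\log n)$-sparse co-monotone set, every complete list has $\Omega((n/\log n)^{2r-2})$ members.*

*Proof.* Index the columns by $(t,j)\in[p]\times[m]$. Put $\theta_j=2^j$ and $a_{t,j}=(2\theta_je_t,-\theta_j^2)$. For $c=(y,1)$, the weight of $(t,j)$ is $y_t^2-(y_t-\theta_j)^2$. Linear functions are convex, so a complete list contains the support of every unique maximizer of $c^\top Ax$.

(i) Take the partition matroid whose bases contain one element $(t,j_t)$ for each $t$. Each of its $m^p$ bases is uniquely optimal at $y=(\theta_{j_1},\dots,\theta_{j_p})$.

(ii) The elements $(t,i)$ and $(t,j)$ tie at $y_t=(\theta_i+\theta_j)/2$, and these $\binom m2$ values are distinct. They divide $\mathbb R^p$ into $\Omega(n^{2p})$ open boxes. Binary search in each coordinate gives a decision tree of depth $D=\mathcal O(\log n)$ with one leaf per box. Each query compares two entries of the cost vector.

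In each box choose $y$ such that $v=A^\top(y,1)$ has distinct entries. Write $\Delta(v)=\max_iv_i-\min_iv_i$. Choose $\delta\in(0,1)$ so that any two entries of any chosen $v$ differ by more than $\delta\Delta(v)$, and put $\varepsilon=\delta/10$.

Now index the elements by $[n]$. Let $\nu$ be a node of depth $d\ge0$ whose path asserts $v_{i_a}>v_{j_a}$ for $a=1,\dots,d$. For $i\ne j$, define

$$x(\nu,i,j)=\Big(1-\delta\sum_{a=1}^d\varepsilon^a\Big)(e_i-e_j)+\sum_{a=1}^d\varepsilon^a(e_{i_a}-e_{j_a}).$$

Let $\mathcal X$ consist of all these points. It is $(2D+2)$-sparse.

We first prove co-monotonicity. Let $v$ lie in the interior of $\mathcal Z(\pi)$. For each $\nu$, the unique best pair is $(i,j)=(\pi(1),\pi(n))$, with value

$$\Delta(v)+\sum_{a=1}^d\varepsilon^a\big(v_{i_a}-v_{j_a}-\delta\Delta(v)\big).\tag{5}$$

If the $a$th assertion is false, the terms from $a$ onward sum to at most $\varepsilon^a\Delta(v)\big(-\delta+\varepsilon/(1-\varepsilon)\big)<0$. An ancestor of $\nu$ is then better. So every maximizer has the form $x(\nu,\pi(1),\pi(n))$ with $\nu$ on the path determined by $\pi$.

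In all these points, entry $\pi(1)$ is the largest and entry $\pi(n)$ is the smallest. The difference of two other entries is $\sum_{a\le d}b_a\varepsilon^a$, where the integers $b_a\in[-2,2]$ do not depend on $d$. Its sign is that of the first nonzero term, if there is one. Hence a permutation that sorts the point of the leaf sorts all of them. Since $\mathcal X$ is finite, one of them is also a maximizer for each $v$ on the boundary of $\mathcal Z(\pi)$. Thus $\mathcal X$ is co-monotone.

For a chosen $v$, all terms of (5) along its path are positive, so its leaf gives the unique maximizer. The support of this maximizer contains every index compared on the path. A box is determined by the last comparison in each coordinate and its outcome. Each support therefore arises from $\mathcal O(D^{2p})$ boxes, and the bound follows. □

Part (i) shows that the exponent $r-1$ in Theorem 2 and Corollary 1 cannot be lowered, whatever the dependence on $k$ or $s$. Part (ii) shows that Corollary 1 fails without the binary hypothesis. We do not claim that our powers of $k$ are optimal. We also leave open whether the coefficient $2$ in Onn's exponent can be lowered for matroids whose rank and corank are both linear in $n$.
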